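# Static Decentralized Stabilization of Infinite Networks of Identical Subsystems Can Require Aperiodic Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a lattice of identical linear subsystems that can be stabilized by static decentralized feedback can always be stabilized by a spatially periodic feedback of the same kind. Stability means uniform global asymptotic stability (UGAS) in $\ell^2$. The local laws may be nonlinear and have no prescribed gain bound, but they are locally Lipschitz and differentiable at the origin, uniformly over the lattice. On a line, the answer is yes. It is no on the square lattice, with scalar local inputs and outputs, and on the cubic lattice, even if every controller measures the full state of its own subsystem. In both settings, stabilizability is undecidable, and some stabilizable networks have no computable stabilizing linear controller. On the cubic lattice, it is also undecidable whether one noisy input–state trajectory is informative for such stabilization. The main tool is an exact realization theorem, which turns finitely many spectral constraints on the gains into the stability condition of one network.

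## 1 Introduction

Infinite networks model interconnections whose size is not known in advance. Zaker et al. (2026a) recently proposed to stabilize them directly from data. Each subsystem receives an input-to-state stabilizing controller designed from a noisy trajectory, and a small-gain condition then yields *uniform global asymptotic stability (UGAS)* of the network.

Their Algorithm 1 contains a loop over infinitely many subsystems. It can be executed in their case studies because the subsystems are identical, so that one local controller is designed and then copied. This suggests a question: *if the subsystems are identical, can the design always be finite?* One might expect that, even when a single controller fails, a large enough block of controllers can be repeated periodically. We show that this is true for linear subsystems on a line and false in higher dimensions.

### 1.1 Key Challenges and Recent Studies

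Our negative results simulate tilings of the plane, with the gain at each site playing the role of a tile. Tilings are a classical source of aperiodicity and undecidability (Berger, 1966; Myers, 1974), and Cubitt et al. (2015) embedded them in translation-invariant quantum systems. Here, the difficulty is to show that *every* stabilizing controller describes a tiling.

The gains are unrestricted real numbers, so stability itself must force them toward a finite alphabet. For finite-dimensional plants, Löfberg (2026) and Barkai and Shames (2026) assign constraints to separate frequency bands and compare root counts by Rouché's theorem. The latter also prescribe the endpoints of stabilizing intervals by interpolation. We use both ideas.

Those comparisons count finitely many roots and need a positive margin in the band being examined. In an infinite network, a band contains infinitely many interacting modes, some of which may be arbitrarily close to marginal. Moreover, the spectrum of an operator can shrink abruptly under small perturbations (Kato, 1976, Section IV.3), so instability of an approximate model is not enough. We therefore make the interaction between bands vanish *exactly* wherever a mode can cross the imaginary axis.

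### 1.2 Literature Overview on Decentralized Design

Without a decentralization constraint, spatially invariant controllers lose nothing for spatially invariant plants under standard criteria (Bamieh et al., 2002). Heterogeneity can nevertheless improve the stability margin of a platoon (Barooah et al., 2009), and it can be necessary for synchronizing a finite oscillator network (Nishikawa and Motter, 2016). These results do not address whether periodic patterns suffice. The small-gain conditions of Kawan et al. (2021) and Zaker et al. (2026a,b) cover infinite networks, but are only sufficient.

For finite networks, static decentralized stabilizability is decidable by quantifier elimination. Several constrained versions are NP-hard (Blondel and Tsitsiklis, 1997), and so is unrestricted static output feedback (Löfberg, 2026; Ahmadi et al., 2026; Barkai and Shames, 2026). To our knowledge, neither forced aperiodicity nor undecidability was known for the static stabilization of spatially invariant linear networks.

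### 1.3 Our Contributions

For linear subsystems and the controllers of Definition 2.2, we prove the following.

1. Periodic controllers suffice on $\mathbb Z$. Under local state feedback, identical controllers suffice on every $\mathbb Z^d$ when a sum-type quadratic Lyapunov function exists (Section 3).
2. A broad class of sets defined by spectral constraints occurs exactly as the set of stabilizing gains of a network of identical subsystems (Theorem 4.2).
3. Every tile set yields networks that are stabilizable exactly when it tiles the plane, and periodically stabilizable exactly when it tiles periodically. This holds on $\mathbb Z^2$ with scalar outputs and on $\mathbb Z^3$ with full local state measurement (Theorem 5.3).
4. On $\mathbb Z^3$, both equivalences persist when the model is replaced by data with sufficiently small noise (Theorem 5.5).

Aperiodicity, noncomputability and undecidability follow from the last two items.

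### 1.4 Organization

Section 2 states the problem, and Section 3 gives the positive results. Section 4 proves the realization theorem, which Section 5 applies to tilings and data. Section 6 draws the consequences, and Section 7 concludes.

### 1.5 Notation

Sites are denoted by $v\in\mathbb Z^d$, unit vectors by $e_j$, and the imaginary unit by $\mathrm i$. We write $|\cdot|$ for Euclidean and $\ell^2$ norms, $\|\cdot\|$ for induced norms, and $\operatorname{sp}$ for the spectrum after complexification. A bounded sequence is identified with the corresponding block-diagonal operator. A bounded operator $\mathcal A$ is *Hurwitz* if its spectrum lies in the open left half-plane or, equivalently, if $\|e^{t\mathcal A}\|<1$ for some $t>0$. To *compute* an object means to produce it by a terminating algorithm, with no claim about running time.

## 2 Problem Description

### 2.1 Subsystem Description

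**Definition 2.1.** Let $\mathbf M\subset\mathbb Z^d\setminus\{0\}$ be a finite set of offsets. A *homogeneous network* consists of the subsystems

$$
\Sigma_v:\quad \dot x_v=Ax_v+Bu_v+Dw_v,\qquad y_v=Cx_v,\qquad w_v=(x_{v+e})_{e\in\mathbf M},\tag{2.1}
$$

for $v\in\mathbb Z^d$, where $D=(D_e)_{e\in\mathbf M}$. Its state space is $X=\ell^2(\mathbb Z^d,\mathbb R^n)$.

For $C=I$, enumerating the sites gives a linear instance of the networks of Zaker et al. (2026a).

### 2.2 Decentralized Controllers

**Definition 2.2.** A *controller* is a family of laws $u_v=\psi_v(y_v)$, with $\psi_v(0)=0$, that are Lipschitz on bounded sets uniformly in $v$ and satisfy

$$
\sup_v|\psi_v(y)+K_vy|=o(|y|)\quad\text{as }y\to0\tag{2.2}
$$

for some matrices $K_v$. The bounded sequence $K=(K_v)$ is its *gain pattern*. The controller is *linear* if $\psi_v(y)=-K_vy$. It is *periodic* if, for some integer $p\ge1$, one has $\psi_{v+pe_j}=\psi_v$ for all $v$ and $j$.

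This class includes polynomial laws that vanish at zero and have uniformly bounded degrees and coefficients. The linear closed loop is generated by

$$
(\mathcal A_Kx)_v=(A-BK_vC)x_v+Dw_v .
$$

### 2.3 UGAS Property

A controller is *stabilizing* if the closed loop is UGAS, that is, $|x(t)|\le\beta(|x(0)|,t)$ for some $\beta\in\mathcal{KL}$ and all solutions. For a linear controller, this means that $\mathcal A_K$ is Hurwitz. The next lemma reduces nonlinear controllers to linear ones by spreading a fixed amount of energy over many sites.

**Lemma 2.3.** *If a homogeneous network has a stabilizing controller, it has a linear one. If it has a periodic stabilizing controller, it has a periodic linear one.*

**Proof.** Let $K$ be the gain pattern. Choose $|v_m|\to\infty$ such that the translates $(K_{v+v_m})_v$ converge pointwise to a pattern $K'$. In the periodic case, choose them so that $K'=K$. Fix $t>0$ with $\beta(1,t)\le1/2$, and a finitely supported unit vector $x\in X$.

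Let $S_v$ be translation by $v$. The uniformly bounded operators $S_{v_m}^{-1}\mathcal A_KS_{v_m}$ converge strongly to $\mathcal A_{K'}$, so their exponentials converge strongly too. Translates of a fixed vector tend weakly to zero. For each $N$, we can therefore select $N$ of the sites $v_m$, far out and far apart, such that the vectors $S_{v_m}x$ have disjoint supports and their normalized sum $x^N=N^{-1/2}\sum S_{v_m}x$ satisfies

$$
|e^{t\mathcal A_K}x^N|\ge|e^{t\mathcal A_{K'}}x|-1/N .
$$

We have $|x^N|=1$ and $\sup_v|x^N_v|\le N^{-1/2}$. The nonlinear solution $x^N(\cdot)$ stays in the ball of radius $\beta(1,0)$. The uniform Lipschitz bound and Gronwall's inequality in the supremum norm give $\sup_v|x_v^N(s)|=O(N^{-1/2})$ on $[0,t]$.

By (2.2), the nonlinear remainder then tends to zero in $\ell^2$, uniformly on $[0,t]$. Variation of constants gives $|x^N(t)-e^{t\mathcal A_K}x^N|\to0$. Since $|x^N(t)|\le1/2$, we obtain $|e^{t\mathcal A_{K'}}x|\le1/2$. By density, $\mathcal A_{K'}$ is Hurwitz. ∎

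> **Problem 2.4.** Does every stabilizable homogeneous network admit a periodic stabilizing controller? Can stabilizability be decided from the subsystem matrices, or from a noisy trajectory?

## 3 Networks That Admit Periodic Controllers

We first explain why copying one controller is harmless in small-gain design on a lattice. The argument is the familiar one of averaging a convex condition over translations (cf. Bamieh et al., 2002).

**Proposition 3.1.** *Let $C=I$. Suppose that, under some controller, $\mathcal V(x)=\sum_vx_v^\top P_vx_v$ satisfies $\dot{\mathcal V}\le-\kappa\mathcal V$, where $\kappa>0$ and $0\prec\underline\alpha I\preceq P_v\preceq\overline\alpha I$. Then a linear controller with the same gain at every site is stabilizing.*

**Proof.** Put $\Phi_v=P_v^{-1}$ and $Y_v=K_v\Phi_v$. For finitely supported $z$, evaluate the inequality at $x_v=t\Phi_vz_v$, divide by $t^2$, and let $t\to0$. This gives

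$$
2\sum_vz_v^\top\Big((A\Phi_v-BY_v)z_v+\sum_{e\in\mathbf M}D_e\Phi_{v+e}z_{v+e}\Big)\le-\kappa\sum_vz_v^\top\Phi_vz_v .
$$

Apply this to all translates of $z$ and take a translation-invariant mean on $\mathbb Z^d$. The inequality is linear in $(\Phi_v,Y_v)$, so it also holds for the constant means $\bar\Phi\succ0$ and $\bar Y$. Hence the gain $\bar Y\bar\Phi^{-1}$ is stabilizing, with Lyapunov function $\sum_vx_v^\top\bar\Phi^{-1}x_v$. ∎

On a line, no assumption on a Lyapunov function is needed.

**Theorem 3.2.** *Every stabilizable homogeneous network on $\mathbb Z$ has a periodic linear stabilizing controller.*

**Proof.** By Lemma 2.3, some $\mathcal A_K$ is Hurwitz. This property is open in the operator norm, so we may assume that $K$ takes finitely many values. For small $h>0$, the spectral radius of $I+h\mathcal A_K$ is below one. Let $r\ge1$ be an integer bounding the offsets, and choose $m$ such that

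$$
\|(I+h\mathcal A_K)^m\|<1/\ell,\qquad \ell=2mr+1 .
$$

This power has at most $\ell$ nonzero block diagonals, and its $v$-th block row depends only on $K_{v-mr},\dots,K_{v+mr}$.

Two windows of $K$ of length $\ell$ coincide, say those starting at $a<b$. Let $K'$ be the periodic extension of $K_a,\dots,K_{b-1}$. It agrees with $K$ on $[a,b+\ell)$, so each of its windows of length $\ell$ occurs in $K$. Every block of $(I+h\mathcal A_{K'})^m$ is thus a block of $(I+h\mathcal A_K)^m$. Summing over the diagonals gives $\|(I+h\mathcal A_{K'})^m\|<1$, so $\mathcal A_{K'}$ is Hurwitz. ∎

## 4 Exact Design of the Set of Stabilizing Gains

We need a version of Rouché's theorem that does not count roots.

**Lemma 4.1.** *Let $F$ and $E$ be bounded-operator-valued functions, holomorphic near a closed half-disc $\Omega$. Suppose that, at each point of $\partial\Omega$, either $E=0$, or $F$ is invertible and $\|F^{-1}E\|<1$. Then $F$ is invertible throughout $\Omega$ if and only if $F+E$ is.*

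**Proof.** Suppose that one of the two is invertible throughout $\Omega$. Then $F_t=F+tE$ is invertible on $\partial\Omega$ for all $t\in[0,1]$. By compactness, these inverses have a common bound. Whenever $F_t$ is invertible throughout $\Omega$, the maximum principle extends that bound to $\Omega$. A Neumann series then gives invertibility for all parameters within a fixed distance of $t$. Finitely many steps cover $[0,1]$. ∎

By a *stencil* we mean a symmetric convolution operator on $\ell^2(\mathbb Z^d)$ with finitely many nonzero coefficients, all rational.

**Theorem 4.2.** *Let $H_1,\dots,H_q$ be stencils. Let each $I_l$ be either $(a_l,b_l)$ or $\mathbb R\setminus[a_l,b_l]$, with rational $a_l<b_l$, and let $I_1$ be bounded. One can compute a homogeneous network with rational matrices, scalar inputs and outputs, $n=6q+1$, and only the offsets of the stencils, such that every bounded gain pattern $K$ satisfies*

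$$
\mathcal A_K\text{ is Hurwitz}\iff\operatorname{sp}(K+H_l)\subset I_l\quad\text{for }l=1,\dots,q.\tag{4.1}
$$

*Given a rational $\delta>0$, one can also compute $\gamma$ such that $\|(s-\mathcal A_K)^{-1}\|\le\gamma$ for $\operatorname{Re}s\ge0$ whenever each $\operatorname{sp}(K+H_l)$ has distance at least $\delta$ from $\mathbb R\setminus I_l$.*

**Proof.** The $l$-th constraint will be enforced near $s=\pm\mathrm il$. Put $\mathcal L=\{\pm1,\dots,\pm q\}$ and $H_{-l}=H_l$. Choose a rational $h\ge\max_l\|H_l\|$, and set $R=\max(|a_1|,|b_1|)+h$. The first constraint implies $\|K\|\le R$.

*Step 1: Frequency selectors.* For $0<\zeta\le1/4$, consider the $4q$ nodes $\mathrm i(l\pm\zeta)$, $l\in\mathcal L$. Let $r_l$ be the strictly proper rational function with denominator $(s+1)^{4q}$ that equals one at $\mathrm i(l\pm\zeta)$ and zero at the other nodes. There is a computable $c$, depending only on $q$, such that

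$$
\sum_{l\in\mathcal L}|r_l(s)|\le c,\qquad\sum_{l\in\mathcal L}|r_l'(s)|\le c\qquad(\operatorname{Re}s\ge-1/4).\tag{4.2}
$$

Indeed, the numerator of $r_l$ is $\pi_l(s)=\prod_{m\ne l}((s-\mathrm im)^2+\zeta^2)$ times the affine interpolant of $(s+1)^{4q}/\pi_l(s)$ at $\mathrm i(l\pm\zeta)$. Between these two nodes, every linear factor of $\pi_l$ has modulus at least $1/2$. The value and slope of the interpolant, and hence all coefficients of the numerator, are therefore bounded explicitly in terms of $q$.

*Step 2: One resonance per constraint.* Fix an integer $\mu\ge R+c(2+h)+1$. For $l>0$, let $\sigma_l=1$ if $I_l$ is bounded and $\sigma_l=-1$ otherwise. Set

$$
\omega_l=\mu(1+\mathrm il),\qquad
p_l=-\mathrm i\sigma_l\frac{2\omega_l+a_l+b_l}{b_l-a_l},\qquad
\alpha_l=-2\mathrm i\sigma_l\frac{(\omega_l+a_l)(\omega_l+b_l)}{b_l-a_l},
$$

and use the complex conjugates for $-l$. For $l>0$ and real $\tau$, define

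$$
F_l(z,\tau)=(z-p_l)(\omega_l+\tau)+\alpha_l=(\omega_l+\tau)(z-z_l(\tau)),
$$

where $z_l(\tau)=p_l-\alpha_l/(\omega_l+\tau)$. Substitution gives $z_l(a_l)=\mathrm i\sigma_l$ and $z_l(b_l)=-\mathrm i\sigma_l$. Thus the real quadratic $|\omega_l+\tau|^2\operatorname{Re}z_l(\tau)$ has roots $a_l$ and $b_l$, so

$$
\operatorname{Re}z_l(\tau)=\operatorname{Re}p_l\,\frac{(\tau-a_l)(\tau-b_l)}{|\omega_l+\tau|^2},\qquad\operatorname{Re}p_l=\frac{2\sigma_l\mu l}{b_l-a_l}.\tag{4.3}
$$

In particular, $\operatorname{Re}z_l(\tau)<0$ if and only if $\tau\in I_l$.

Choose an integer $\rho\ge2+2\max_l(|p_l|+|\alpha_l|)$, and let $\Omega=\{z:|z|\le\rho,\ \operatorname{Re}z\ge0\}$. Since $|\omega_l+\tau|\ge1$, we have $|z_l(\tau)|\le\rho-1$. We claim that

$$
|F_l(z,\tau)|\ge\frac{|z^2+1|}{\rho^2+1}\qquad(z\in\partial\Omega,\ \tau\in\mathbb R).\tag{4.4}
$$

On the arc, this follows from $|F_l|\ge1$. For $z=\mathrm it$, the expression $\operatorname{Im}\big[F_l(\mathrm it,\tau)\overline{(\mathrm it-p_l)}\big]$ does not depend on $\tau$. It is quadratic in $t$, has leading coefficient $\mu l$, and vanishes at $t=\pm1$. It therefore equals $\mu l(t^2-1)$. As $|\mathrm it-p_l|\le2\rho\le\rho^2+1$, the claim follows.

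*Step 3: The network.* Fix $\zeta=1/(10\mu\rho^2)$. The discs $\mathbb D_l=\{s:|s-\mathrm il|\le\zeta\rho\}$ have radius at most $1/20$. For $l\in\mathcal L$, put

$$
g_l(s)=\frac{\alpha_l+\mu\zeta(1+p_lz)}{z-p_l},\qquad z=\frac{s-\mathrm il}{\zeta}.
$$

The only possible pole is $s_l=\mathrm il+\zeta p_l$, which lies inside $\mathbb D_l$. For $|z|\ge\rho$, we have $|z-p_l|\ge|z|/2$, and hence

$$
|g_l(s)|\le1+2\mu\zeta\rho\le2.\tag{4.5}
$$

Define

$$
N(s)=(s+1)^{4q}\prod_{l\in\mathcal L}(s-s_l),\qquad N_0=N\sum_{l\in\mathcal L}r_lg_l,\qquad N_l=N(r_l+r_{-l})\quad(l>0).
$$

By conjugate symmetry, these are polynomials with rational coefficients. The first is monic of degree $6q$, and the others have smaller degree. With $\partial=d/dt$, let $\Sigma_v$ be

$$
\begin{aligned}
N(\partial)\xi_v&=y_v,\\
\mu\dot y_v&=-\mu y_v-N_0(\partial)\xi_v-\sum_{l=1}^qN_l(\partial)(H_l\xi)_v+u_v .
\end{aligned}\tag{4.6}
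$$

Its state is $x_v=(y_v,\eta_v)$, where $\eta_v=(\xi_v,\partial\xi_v,\dots,\partial^{6q-1}\xi_v)$, and its output is $y_v$.

In the equation $(s-\mathcal A_K)x=f$, the rows for $\eta$ express all coordinates in terms of $\xi$ and $f$, polynomially in $s$. The remaining row becomes $\mathcal P(s)\xi=\mu f_y+\cdots$, where the omitted terms are polynomial in $s$ and linear in the other components of $f$. Here

$$
\mathcal P(s)=N(s)Z(s),\qquad Z(s)=\mu(s+1)+K+\sum_{l\in\mathcal L}r_l(s)\big(g_l(s)+H_l\big).
$$

Thus $s-\mathcal A_K$ is invertible if and only if the operator polynomial $\mathcal P(s)$ is.

*Step 4: Inside the discs.* By conjugate symmetry, it suffices to treat $l>0$. Let $T=K+H_l$ and $s=\mathrm il+\zeta z$. Using $\mu(s+1)=\omega_l+\mu\zeta z$, we find

$$
\mathcal P(s)=\frac{\zeta N(s)}{s-s_l}\big(F_l(z,T)+E(z)\big),\tag{4.7}
$$

where, with the Kronecker symbol $\delta_{ml}$,

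$$
E(z)=\mu\zeta(z^2+1)+(z-p_l)\sum_{m\in\mathcal L}(r_m(s)-\delta_{ml})(g_m(s)+H_m).
$$

The scalar factor in (4.7) has no zero in $\mathbb D_l$. The function $E$ is holomorphic near $|z|\le\rho$, is independent of $K$, and vanishes at $z=\pm\mathrm i$. On $|z|=\rho$, the bounds (4.2) and (4.5) give

$$
\|E(z)\|\le\mu\zeta(\rho^2+1)+2\rho\cdot c\zeta(\rho+1)(2+h)\le5\mu\zeta\rho^2=\tfrac12 .
$$

The maximum principle, applied to $E(z)/(z^2+1)$, now yields

$$
\|E(z)\|\le\frac{|z^2+1|}{2(\rho^2-1)}\qquad(|z|\le\rho).
$$

Since $T$ is self-adjoint, (4.4) and the spectral theorem imply

$$
\|F_l(z,T)^{-1}E(z)\|\le\frac{\rho^2+1}{2(\rho^2-1)}\le\frac56\qquad(z\in\partial\Omega\setminus\{\pm\mathrm i\}).\tag{4.8}
$$

By Lemma 4.1, $\mathcal P$ is invertible on the closed right half of $\mathbb D_l$ if and only if $F_l(\cdot,T)$ is invertible on $\Omega$. By (4.3) and $|z_l(\tau)|<\rho$, this holds if and only if $\operatorname{sp}(T)\subset I_l$. No bound on $\|K\|$ was used, so the forward implication in (4.1) is proved.

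*Step 5: Outside the discs.* Suppose that all constraints hold, so that $\|K\|\le R$. In the closed right half-plane outside the discs, $|\mu(s+1)|\ge\mu$. The other terms of $Z$ have total norm at most $R+c(2+h)\le\mu-1$. Hence $\|Z^{-1}\|\le1$ there, and also $|N|\ge\zeta^{2q}$. Together with Step 4, this proves (4.1).

*Step 6: The margin.* Under the distance assumption, (4.3) gives

$$
|F_l(z,\tau)|\ge|\operatorname{Re}z_l(\tau)|\ge\frac{|\operatorname{Re}p_l|\,\delta^2}{(|\omega_l|+R+h)^2}\qquad(z\in\Omega,\ \tau\in\operatorname{sp}(T)).
$$

The bound (4.8) extends to $\Omega$ by the maximum principle, and the scalar factor in (4.7) has modulus at least $\zeta^{2q}$ there. With Step 5, this gives a computable bound on $\mathcal P^{-1}$ in the closed right half-plane. The elimination in Step 3 converts it into a computable resolvent bound for $|s|\le\|\mathcal A_K\|+1$, uniformly over $\|K\|\le R$. For larger $|s|$, the resolvent has norm at most one. ∎

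## 5 Composed Infinite Network for a Tile Set

### 5.1 Matching Rules as Spectral Constraints

A *tile set* is a nonempty finite set $\mathcal T$ with two matching relations $\to_1$ and $\to_2$. A *tiling* is a map $\theta:\mathbb Z^2\to\mathcal T$ with $\theta(v)\to_j\theta(v+e_j)$ for all $v$ and $j$. Wang tiles are a special case. Define the stencils

$$
(J_j\xi)_v=\xi_{v-e_j}+\xi_{v+e_j},\qquad j=1,2.
$$

We use standard second-order perturbation theory, in the following explicit form.

**Lemma 5.1.** *Let $\hat K$ be a bounded integer pattern, $J\in\{J_1,J_2\}$, and $0<\epsilon\le1/10$. For each value $a$ of $\hat K$, let $\Pi$ project onto the sites where $\hat K_v=a$. Let $G$ be diagonal, with entry zero at those sites and $1/(a-\hat K_v)$ elsewhere. On the range of $\Pi$, set*

$$
W_a=\epsilon^{-1}\Pi J\Pi+\Pi JGJ\Pi .
$$

*Then $\operatorname{sp}(\hat K+\epsilon J)$ and $\bigcup_a\big(a+\epsilon^2\operatorname{sp}(W_a)\big)$ have Hausdorff distance at most $40\epsilon^3$.*

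**Proof.** Write $T=\hat K+\epsilon J$, and let $\lambda$ be real with $|\lambda|\le3\epsilon$. The compression of $a+\lambda-T$ to $\ker\Pi$ differs from that of $a-\hat K$ by at most $5\epsilon$. Since $\|G\|\le1$, it is invertible, and its inverse is within $10\epsilon$ of $G$. The Schur complement $\Gamma_\lambda$ on the range of $\Pi$ therefore satisfies

$$
\|\Gamma_\lambda-(\lambda-\epsilon^2W_a)\|\le40\epsilon^3.
$$

Every point of $\operatorname{sp}(T)$ has the form $a+\lambda$ with $|\lambda|\le2\epsilon$. Then $\Gamma_\lambda$ is not invertible, so $\lambda$ is within $40\epsilon^3$ of $\epsilon^2\operatorname{sp}(W_a)$.

Conversely, let $\lambda\in\epsilon^2\operatorname{sp}(W_a)$, so that $|\lambda|\le2\epsilon+4\epsilon^2\le3\epsilon$. If $a+\lambda\notin\operatorname{sp}(T)$, then $\Gamma_\lambda^{-1}$ is a compression of $(a+\lambda-T)^{-1}$ and has norm at least $1/(40\epsilon^3)$. As $T$ is self-adjoint, $a+\lambda$ is within $40\epsilon^3$ of its spectrum. ∎

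A symmetric stencil cannot distinguish left from right, so we give each tile a *phase* $\chi\in\{0,1,2\}$. Write $(t,\chi)\to_j(t',\chi')$ if $t\to_jt'$ and $\chi'\equiv\chi+1\pmod3$. Identify the pairs $(t,\chi)$ with distinct integers, called *levels*, such that for some integer $L\ge1$:

- **(L1)** the levels of phase $\chi$ lie in $[\chi L,\chi L+L/20]$;
- **(L2)** for each level $a$, the number $\varphi_a(b,b')=\frac1{a-b}+\frac1{a-b'}$ determines the multiset $\{b,b'\}$ of levels different from $a$.

To compute such levels, search for rationals in the intervals $(\chi,\chi+1/20)$ that avoid the finitely many proper algebraic hypersurfaces excluded by distinctness and (L2). Then multiply by a common denominator $L$.

Put $\epsilon=(3L)^{-4}/100$. Differences of levels have modulus below $3L$, so distinct values of $\varphi_a$ differ by at least $100\epsilon$. Let

$$
\Theta_{a,j}=\{\varphi_a(b,b'):b\to_ja\to_jb'\}.
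$$

By (L1), this set has diameter at most $2(L/20)/(19L/20)^2<1/(9L)$. Let $U_0$ be the open $\epsilon^3$-neighborhood of the levels. For $j=1,2$, let $U_j$ be the open $41\epsilon^3$-neighborhood of $\bigcup_a(a+\epsilon^2\Theta_{a,j})$. Consider the constraints

$$
\operatorname{sp}(K)\subset U_0,\qquad\operatorname{sp}(K+\epsilon J_j)\subset U_j\quad(j=1,2).\tag{5.1}
$$

**Lemma 5.2.** *If $\theta$ is a tiling, the pattern of levels $K_v=(\theta(v),\,v_1+v_2\bmod3)$ satisfies (5.1), with distance at least $\epsilon^3$ from the complements. Conversely, if $K$ satisfies (5.1), rounding it to the nearest integers gives levels whose tiles form a tiling, up to reflections of the axes.*

**Proof.** For the pattern of a tiling, sites at distance one or two along an axis have different phases. In direction $j$, each $W_a$ is then diagonal with entries in $\Theta_{a,j}$. Lemma 5.1 gives the first assertion.

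Now assume (5.1), and let $\hat K$ be the rounded pattern, so that $\|K-\hat K\|\le\epsilon^3$. Fix $j$ and a value $a$ of $\hat K$. By Lemma 5.1, every point of $\operatorname{sp}(W_a)$ is within $(40+1+41)\epsilon=82\epsilon$ of $\Theta_{a,j}$. This spectrum lies in an interval of length $1/(9L)+164\epsilon<1/(3L)$, so the off-diagonal entries of $W_a$ have modulus below $1/(6L)$.

Two sites of level $a$ at distance one in direction $j$ would give an entry $1/\epsilon$. Two at distance two, with a level $b\neq a$ between them, would give an entry $1/(a-b)$. Both are too large. Thus $W_a$ is diagonal, with entries $\varphi_a(\hat K_{v-e_j},\hat K_{v+e_j})$. Since $82\epsilon<100\epsilon$, these entries belong to $\Theta_{a,j}$. By (L2), every site satisfies

$$
\hat K_{v-e_j}\to_j\hat K_v\to_j\hat K_{v+e_j}\quad\text{or}\quad\hat K_{v+e_j}\to_j\hat K_v\to_j\hat K_{v-e_j}.
$$

The phase increment is therefore a constant $o_1(v_2)\in\{\pm1\}$ along each row, and a constant $o_2(v_1)\in\{\pm1\}$ along each column. Going around a unit square gives

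$$
o_1(v_2+1)-o_1(v_2)\equiv o_2(v_1+1)-o_2(v_1)\pmod3 .
$$

Both sides equal one constant. That constant is zero, since otherwise $o_1$ would take the value zero modulo three. Hence $o_1$ and $o_2$ are constant, and the tiles of $\hat K_{(o_1v_1,o_2v_2)}$ form a tiling. ∎

### 5.2 Stabilizing Controllers and Tilings

We can now state the main result.

**Theorem 5.3.** *From a tile set $\mathcal T$, one can compute two homogeneous networks with rational matrices and scalar local inputs:*

- *a planar network on $\mathbb Z^2$, with scalar outputs and $\mathbf M=\{\pm e_1,\pm e_2\}$;*
- *a cubic network on $\mathbb Z^3$, with $C=I$ and $\mathbf M=\{\pm e_3,\ e_3\pm e_1,\ e_3\pm e_2\}$.*

*Each has a stabilizing controller if and only if $\mathcal T$ has a tiling, and a periodic one if and only if $\mathcal T$ has a periodic tiling. In either case, a linear controller with finitely many gain values suffices.*

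*For every stabilizing linear controller, rounding the first entries of the gains on $\mathbb Z^2$, respectively $\mathbb Z^2\times\{0\}$, yields a tiling up to reflections.*

**Proof.** Each $U_j$ is a finite union of open intervals with rational endpoints and disjoint closures. It is therefore a finite intersection of sets allowed in Theorem 4.2, namely its convex hull and the complements of its gaps. If it is empty, use two disjoint intervals.

Apply Theorem 4.2 with the stencils $0$, $\epsilon J_1$ and $\epsilon J_2$, repeated as needed. For the resulting planar network, $\mathcal A_K$ is Hurwitz exactly when (5.1) holds. Lemmas 5.2 and 2.3 give all assertions for this network.

For the cubic network, take independent copies of the planar one, with variables $(y_v^\ell,\eta_v^\ell,u_v^\ell)$ for $\ell\in\mathbb Z$. Assign to the site $(v,\ell)$ the input $u_v^\ell$ and the state

$$
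x_{(v,\ell)}=(y_v^\ell,\ \eta_v^{\ell-1}).
$$

By (4.6), this is a homogeneous network with the stated offsets. Every linear local state feedback has the form

$$
u_v^\ell=-k_v^\ell y_v^\ell-\tilde k_v^\ell\,\eta_v^{\ell-1}.
$$

When the coordinates are grouped by copies, $\mathcal A_K$ is block lower bidiagonal. Its diagonal blocks are the planar operators $\mathcal A_{k^\ell}$, so the diagonal blocks of $e^{t\mathcal A_K}$ are $e^{t\mathcal A_{k^\ell}}$. If $\mathcal A_K$ is Hurwitz, then so is $\mathcal A_{k^0}$. Thus $k^0$ yields a tiling, which is periodic if $K$ is.

Conversely, given a tiling, use its planar gains in every copy and set $\tilde k=0$. Lemma 2.3 again covers nonlinear controllers. ∎

**Remark 5.4.** The planar network also fits the state-feedback setting of Zaker et al. (2026a) if two subsystem types are allowed. Split each site into an actuated scalar subsystem $y_v$ and an unactuated subsystem $\eta_v$.

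### 5.3 Data Collection

Following Zaker et al. (2026a), a *record* consists of a matrix $\mathbf Q$ whose columns are samples of $(x_v,u_v,w_v)$, a matrix $\mathbf X^{\mathsf d}$ of approximate derivatives, and a noise bound $\Lambda$. A matrix $S=[A\ B\ D]$ is *consistent* with it if

$$
(\mathbf X^{\mathsf d}-S\mathbf Q)(\mathbf X^{\mathsf d}-S\mathbf Q)^\top\preceq\Lambda\Lambda^\top .
$$

One record represents all sites, as suggested for homogeneous networks by Zaker et al. (2026b). We call it *informative* if one controller stabilizes every network with consistent subsystem matrices. The next theorem holds whether or not these matrices may vary between sites.

**Theorem 5.5.** *Let $S$ describe the cubic network of a tile set $\mathcal T$. One can compute $\nu>0$ such that the following holds for every record with which $S$ is consistent and for which*

$$
\mathbf Q\mathbf Q^\top\succ0,\qquad\|\Lambda\|^2\le\nu^2\lambda_{\min}(\mathbf Q\mathbf Q^\top).\tag{5.2}
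$$

*The record is informative if and only if $\mathcal T$ has a tiling, and the controller can be periodic if and only if $\mathcal T$ has a periodic tiling.*

*One can also compute such a record with rational entries and $\Lambda\succ0$, using forward differences along a single trajectory in $X$.*

**Proof.** Necessity follows from Theorem 5.3, because $S$ is consistent.

For sufficiency, let $\gamma$ be a rational bound given by Theorem 4.2 for $\delta=\epsilon^3$. It can be computed without knowing whether a tiling exists. Put $\nu=1/(16L\gamma)$. Every consistent $S'$ satisfies $\|(S'-S)\mathbf Q\|\le2\|\Lambda\|$, and hence $\|S'-S\|\le2\nu$.

The controller of a tiling has gains below $3L$ and leaves the copies decoupled. Its resolvent is therefore bounded by $\gamma$ in the closed right half-plane. Since there are six offsets, replacing $S$ by consistent matrices changes $\mathcal A_K$ by at most

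$$
2\nu\sqrt{1+9L^2+6}\le8L\nu=\frac1{2\gamma}.
$$

A Neumann series shows that the perturbed operator is Hurwitz.

It remains to construct a record. By (4.6), prescribing finitely many smooth functions $\xi_v^\ell(t)$, and setting the others to zero, determines a finitely supported input–state trajectory. The entries of $(x_0,u_0,w_0)$ are linear forms in the derivatives of order at most $6q+1$ of finitely many $\xi_v^\ell$. These forms are independent, because $\eta$, $y$ and $u$ have leading orders below $6q$, equal to $6q$, and equal to $6q+1$, respectively.

Choose these $\xi_v^\ell$ to be distinct monomials $t^{(6q+2)m-1}$ with $m\ge1$. All the derivatives involved then have distinct degrees. Hence the entries of $(x_0,u_0,w_0)$ have a positive definite Gram matrix on $[0,1]$.

Take $T$ samples with step $1/T$. As $T\to\infty$, the matrix $\mathbf Q\mathbf Q^\top/T$ converges to this Gram matrix. For a rational $c'>\max_{[0,1]}|\ddot x_0|$, each forward difference has error at most $c'/T$, so $\Lambda=c'I$ is a valid noise bound. Increase $T$ until (5.2) holds. ∎

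## 6 Case Studies

We apply the construction to three results of tiling theory. The statements about models hold for both the planar and the cubic networks.

### 6.1 A Network with Only Aperiodic Controllers

Jeandel and Rao (2021) give eleven Wang tiles that admit a tiling but no periodic tiling.

**Corollary 6.1.** *There is a homogeneous network that is exponentially stabilized by a linear controller with finitely many gain values, but that no periodic controller of Definition 2.2 renders UGAS.*

**Proof.** Apply Theorem 5.3 to these tiles. ∎

By Theorem 5.5, the cubic example also has an informative noisy record. By Proposition 3.1, none of its stabilizing controllers admits a sum-type quadratic Lyapunov function of the kind constructed by Zaker et al. (2026a, Theorem 4.1). Collecting more data cannot make that certificate succeed.

### 6.2 A Network with No Computable Linear Controller

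Myers (1974), building on work of Hanf, gives a tile set that admits a tiling but no computable tiling.

**Corollary 6.2.** *There is a homogeneous network with rational matrices that has stabilizing linear controllers, none of which is computable. Indeed, no algorithm can return the entries of a stabilizing pattern $K_v$ to within $1/4$ as a function of $v$.*

**Proof.** Apply Theorem 5.3 to Myers' tiles. The relevant entries lie within $\epsilon^3$ of integers, so rounding the approximations recovers the levels. After a fixed reflection, this would compute a tiling. ∎

### 6.3 Undecidability from Models and from Data

Berger (1966) proved that no algorithm decides whether a finite set of Wang tiles admits a tiling.

**Corollary 6.3.** *For homogeneous networks with rational matrices, the existence of a stabilizing controller is undecidable, both on $\mathbb Z^2$ with scalar inputs and outputs and on $\mathbb Z^3$ with scalar inputs and $C=I$. In the latter setting, informativity of a rational record is undecidable. In all three problems, the positive instances are not even recursively enumerable.*

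**Proof.** By compactness, a tile set without a tiling fails on some finite square, so such tile sets are recursively enumerable. By Berger's theorem, those with a tiling are not. Theorems 5.3 and 5.5 give computable reductions from this set to each of the three problems. ∎

Consequently, every sound family of finite, algorithmically checkable certificates misses some stabilizable network. This applies to hierarchies of linear matrix inequalities, sum-of-squares programs and small-gain tests alike.

## 7 Conclusion

For identical linear subsystems under the static decentralized controllers considered here, periodic design is complete on a line. In higher dimensions, stability alone can force the gains to form an aperiodic or noncomputable pattern, and the existence of a stabilizing controller is undecidable. On the cubic lattice, this occurs with full local state feedback, and undecidability persists for noisy data.

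The constructed subsystems are large and poorly conditioned, so the results concern what a general method can guarantee. We have not treated dynamic, time-varying or nondifferentiable local controllers. The case of a single subsystem type on $\mathbb Z^2$ with full local state measurement also remains open.
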